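# Inverse regression for ridge approximation

Claude

*Autonomous unpublished manuscript*

### The price of parameter reduction without gradients

**Abstract.** Inverse regression methods estimate the important directions of a computer model from randomly placed runs. Glaws, Constantine and Cook justified these methods for exact ridge functions, showed that they can overlook important directions, and left ridge *approximation* open. We determine, up to logarithmic factors, how well ridge approximation can be done from such data. Let $f$ be a 1-Lipschitz function of $m$ Gaussian inputs whose Hessian is bounded below by $-\Lambda I$. From $N$ random evaluations, the first two inverse moments yield a $k$-dimensional subspace whose mean squared error exceeds that of the best $n$-dimensional subspace by at most a constant times
$$n^2/k+n\sqrt{m/N}+n\Lambda .$$
Neither ridge structure nor an eigenvalue gap is assumed. When $n$ exceeds a power of $\log(mN)$ and $k$ is at most a small fraction of $m$, no method improves this bound by more than a logarithmic factor in the range where it is nontrivial, even though the evaluations are exact. For convex models, competing with $n$ directions therefore takes about $n^2$ directions, whereas order $n$ suffice when gradients are available. The upper bound rests on a dimension-free inequality by which inverse moments dominate the active subspace matrix.

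## 1 Introduction and related literature

A simulation with $m$ continuous inputs and one output defines a deterministic function $y=f(x)$. When $m$ is large, studies of $f$ often begin by replacing it with a *ridge function* $g(A^\top x)$, where $A$ has few columns (Pinkus, 2015). If $f$ has exactly this form, finding the span of $A$ is called *ridge recovery*. Otherwise one looks for a subspace that makes the error small, which is *ridge approximation* (Constantine et al., 2017).

With gradients, the second problem has a well-developed theory. The trailing eigenvalues of the active subspace matrix $\mathbb E[\nabla f\nabla f^\top]$ bound the approximation error (Constantine, 2015; Zahm et al., 2020). The leading eigenvectors of such a matrix also compete with every subspace of somewhat smaller dimension (Diakonikolas et al., 2024). Carefully placed queries can substitute for gradients (Fornasier et al., 2012). Often, however, the only data are outputs at independent random inputs.

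Statistical regression offers several methods for such data. They include sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991), ordinary least squares (Li and Duan, 1989) and principal Hessian directions (Li, 1992). Glaws et al. (2020) interpreted SIR and SAVE as ridge recovery methods. They also constructed nonconstant functions for which the population matrices of both methods vanish, and they advised caution in using these methods for ridge approximation.

The finite-sample theory of these and related estimators concerns recovery. It assumes an exact ridge structure, usually together with a lower bound on an eigenvalue (Lin et al., 2021; Lanteri et al., 2022; Yuan et al., 2023). The lower bounds of Damian et al. (2024) also concern recovery, and they apply to restricted models of computation. We ask what can be guaranteed with neither assumption, and whether any method can do better than inverse regression.

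Convexity is known to help. Vempala (2010) showed that conditioning a Gaussian vector on a convex set strictly reduces its variance in every direction on which the set depends. He used this fact to learn convex sets that depend on few directions. De et al. (2022) developed the variance reduction into a notion of influence, and Courtade and Fathi (2020) proved related stability estimates in transport distance. These results concern sets and measures. Ours concern real-valued outputs, their gradients, and comparison with the best subspace.

### 1.1 Main results and discussion

Our main result is the minimax rate for ridge approximation from random evaluations, up to logarithms (Theorems 4 and 5). Each of its three terms has a separate cause.

- The term $n\sqrt{m/N}$ is the cost of finite sampling.
- The term $n\Lambda$ measures how far negative curvature can mislead. It vanishes for convex functions, and it affects every method, not only SIR and SAVE.
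- The term $n^2/k$ is the cost of having no gradients. With gradients it becomes $n/k$. Without them it persists, up to logarithms, for any polynomial number of exact evaluations and unlimited computation.

The upper bounds follow from a two-sided matrix inequality between inverse moments and the active subspace matrix (Theorem 1). It also shows that small SAVE eigenvalues can be trusted for convex functions (Theorems 2 and 3).

Some ingredients are borrowed. Theorem 1 uses the Brownian martingale representation of the gradient, as in Eldan (2018). Lee et al. (2018) earlier controlled the variation of a convex function's gradient by its averaged Laplacian. The lower bound adapts the random polytopes of Nazarov (2003), which Chen et al. (2017) used for convexity testing. We give the facets Gumbel offsets, so that the data depend on the hidden subspace only through a location shift. We then cancel that shift with a convex function of very small variance.

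### 1.2 Practical considerations and scope

The method that attains the rate is classical and costs one eigendecomposition. It requires no knowledge of $n$, $\Lambda$ or the Lipschitz constant. Concave models are covered by changing the sign of the output. Theorem 3 gives an error bound for convex models in which every quantity can be estimated from the data.

There are three limitations. First, the inputs are Gaussian. Second, we study the choice of subspace and not the subsequent fitting of $g$. Third, the lower bound requires $n$ to be at least of order $\log^3(mN)$ and loses a factor of that order, so it says nothing about $n=1$ or $n=2$. Some loss that grows with $N$ is unavoidable, because for fixed $m$ the whole function can be learned as $N\to\infty$. The upper bounds hold for every $n$.

### 1.3 Paper outline

Section 2 recalls the inverse moment matrices and states the algorithm. Section 3 poses the ridge approximation problem. Section 4 contains the theorems, Section 5 gives closed-form examples, and Section 6 concludes. The proofs follow the references as supplemental material.

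## 2 Inverse regression

Throughout, $C$ and $c$ denote positive absolute constants, $\preceq$ is the positive semidefinite order, and $P_V$ is the orthogonal projector onto a subspace $V$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

**Assumption 1 (Standard Gaussian inputs).** The input is $x\sim N(0,I_m)$ and the output is $y=f(x)$. The data are $(x_i,f(x_i))$ for $i=1,\dots,N$, where the $x_i$ are independent copies of $x$.

### 2.1 SIR and SAVE

Let $\mu(y)=\mathbb E[x\mid y]$ and $\Sigma(y)=\operatorname{Cov}[x\mid y]$. The population matrices of SIR and SAVE are
$$C_{\rm IR}=\mathbb E[\mu(y)\mu(y)^\top],\qquad C_{\rm AVE}=\mathbb E[(I-\Sigma(y))^2].$$
In practice one conditions on $h(y)$, where $h$ assigns each output to a slice. Doing so in $C_{\rm AVE}$ gives the matrix $C_{\rm SAVE}$. We measure the coarseness of the slicing by
$$\varepsilon_h=\big(\mathbb E\operatorname{Var}[y\mid h(y)]\big)^{1/2}.$$
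We allow $h$ to be the identity, in which case $C_{\rm SAVE}=C_{\rm AVE}$ and $\varepsilon_h=0$.

### 2.2 Output-weighted inverse moments

Instead of squaring the inverse moments, one may weight them by the centered output $\bar y=y-\mathbb Ey$:
$$b=\mathbb E[\bar y\,\mu(y)]=\mathbb E[\bar y\,x],\qquad H=\mathbb E\big[\bar y\,(\Sigma(y)+\mu(y)\mu(y)^\top)\big]=\mathbb E[\bar y\,xx^\top].$$
These are the least squares vector and the principal Hessian directions matrix. By Stein's lemma they equal the mean gradient and the mean distributional Hessian of $f$. They can be estimated without slicing.

> **Algorithm 1** (after Li and Duan, 1989, and Li, 1992)
>
> **Given:** $N$ pairs $(x_i,y_i)$ and a dimension $k\le m$.
>
> 1. With $\hat y$ the mean of the $y_i$, compute
> $$\hat b=\frac1N\sum_i(y_i-\hat y)x_i,\qquad \hat H=\frac1N\sum_i(y_i-\hat y)x_ix_i^\top .$$
> 2. Compute the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ of $\hat H$ and its eigenvectors.
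> 3. Return the span $\hat V$ of $\hat b$ and the first $k-1$ eigenvectors.

## 3 Ridge approximation

**Definition 1 (Ridge approximation error).** For a subspace $V$ and an integer $n\ge1$, let
$$\mathcal E(V)=\min_g\mathbb E\big(f(x)-g(P_Vx)\big)^2,\qquad \mathcal E_n=\inf_{\dim V=n}\mathcal E(V).$$

The minimizing $g$ is the conditional expectation. We write $\mathcal E^f$ when the function needs to be named.

**Definition 2 (Function class).** For $L>0$ and $\Lambda\ge0$, the class $\mathcal F(L,\Lambda)$ consists of the $L$-Lipschitz functions $f$ for which $f(x)+\Lambda|x|^2/2$ is convex. The class $\mathcal F(L,\infty)$ contains all $L$-Lipschitz functions.

Every such function has $\mathcal E(V)\le\operatorname{Var}[y]\le L^2$.

**Problem 1 (Ridge approximation from random evaluations).** Given the data of Assumption 1 and $k\ge n$, find a subspace $\hat V$ of dimension at most $k$ for which the excess error $\mathbb E\,\mathcal E(\hat V)-\mathcal E_n$ is small.

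Gradients provide a benchmark. Let $C_{\rm AS}=\mathbb E[\nabla f\nabla f^\top]$. The Poincaré inequality gives the known bound (see Section S1)
$$\mathcal E(V)\le\mathcal E_n+\max\{\operatorname{tr}(P_UC_{\rm AS}):U\perp V,\ \dim U\le n\}.\tag{1}$$
The estimate of $C_{\rm AS}$ from $N$ sampled gradients has trace at most $L^2$ and expected Frobenius error at most $L^2/\sqrt N$. By (1), the span of its first $k$ eigenvectors has excess error at most
$$L^2\big(n/k+\sqrt{n/N}\big).\tag{2}$$

## 4 Inverse regression as ridge approximation

### 4.1 Inverse moments control gradients

Let $\kappa=\sqrt{8/\pi}$.

**Theorem 1.** *If $f\in\mathcal F(L,\Lambda)$ and $\Lambda<\infty$, then*
$$bb^\top+H^2\;\preceq\;C_{\rm AS}\;\preceq\;bb^\top+\kappa L\,(H+2\Lambda I).$$

The left inequality is standard and needs no curvature assumption. It says that directions detected by the inverse moments are active. The right inequality is the converse, which the examples of Glaws et al. (2020) show cannot hold for arbitrary functions. The next theorem expresses it through the SAVE matrix.

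**Theorem 2.** *Let $f\in\mathcal F(L,\Lambda)$ and $\lambda\in(0,1]$. Let $V$ be a subspace such that $w^\top C_{\rm SAVE}w\le\lambda$ for every unit vector $w\perp V$. Then each such $w$ satisfies*
$$w^\top C_{\rm AS}w\le\theta:=CL\Big(L\sqrt{\lambda\log(e/\lambda)}+\varepsilon_h+\Lambda\Big),$$
*and $\mathcal E(V)\le\mathcal E_n+n\theta$ for every $n$.*

If $V$ is spanned by the first $k$ eigenvectors of $C_{\rm SAVE}$, the hypothesis says that the next eigenvalue is at most $\lambda$. For convex functions, a nonlinear weight removes the need for a Lipschitz constant.

**Theorem 3.** *Let $f$ be convex with $\mathbb Ey^4<\infty$. For $t\in\mathbb R$, let $C_t=\frac12\mathbb E[(y-t)_+^2(xx^\top-I)]$. Then $\mathbb E[\mathbf 1_{y>t}\nabla f\nabla f^\top]\preceq C_t$, and every subspace $V$ satisfies*
$$\mathcal E(V)^{1/2}\le\big(\operatorname{tr}[(I-P_V)C_t]\big)^{1/2}+\big(\mathbb E(t-y)_+^2\big)^{1/2}.$$

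For a nonnegative output, such as an energy or a misfit, the choice $t=0$ eliminates the last term.

### 4.2 The error of Algorithm 1

**Theorem 4.** *Let $f\in\mathcal F(L,\Lambda)$, $n<k\le m$ and $\delta=\|\hat H-H\|$. The output of Algorithm 1 satisfies*
$$\mathcal E(\hat V)\le\mathcal E_n+\min\left\{\frac{4L^2n^2}{\pi(k-n-1)},\ \kappa Ln\sqrt{\frac{2\mathcal E_n}{k-n}}\right\}+2\kappa Ln(\Lambda+\delta)+|\hat b-b|^2.$$
*If $N\ge m\log(eN)$, then $\mathbb E\delta\le CL\sqrt{m/N}$ and $\mathbb E|\hat b-b|^2\le CL^2m/N$.*

For an exact ridge function the second entry of the minimum is zero, so $k=n+1$ suffices. The first entry holds however far $f$ is from a ridge function. It comes from a trade-off: if $\hat\lambda_k$ is small then the discarded directions matter little, and if it is large then the retained directions explain variance that no $n$ directions can.

### 4.3 No method does better

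A *method* is any measurable, possibly randomized, map from the $N$ data pairs to a subspace $\hat V$ of dimension at most $k$. Put
$$\ell=\log(mN),\qquad \rho=\min\left\{1,\ \frac{n^2}{k}+n\sqrt{\frac mN}+\frac{n\Lambda}{L}\right\}.$$

**Theorem 5.** *There is an absolute constant $C_0$ such that, whenever $C_0\ell^3\le n\le k\le m/C_0$, the following hold for every method.*

*(a) For all $L>0$ and $\Lambda\in[0,\infty]$, some $f\in\mathcal F(L,\Lambda)$ has*
$$\mathbb E\,\mathcal E(\hat V)\ge\mathcal E_n+c\,\ell^{-3}L^2\rho .$$

*(b) If also $k\le c\,n^2/\ell^2$, some nonconstant convex Lipschitz $f$ has*
$$\mathcal E_n\le C\ell^2\frac{k}{n^2}\operatorname{Var}[y]\qquad\text{and}\qquad\mathbb E\,\mathcal E(\hat V)\ge c\operatorname{Var}[y].$$

For example, take $k=n^{1.99}$ with $m$ and $N$ polynomial in $n$. Part (b) gives a convex model for which $n$ directions explain all but a vanishing fraction of the variance. The method is allowed $n^{1.99}$ directions and still misses a constant fraction.

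**Corollary 1.** *Under the conditions on $n$, $k$ and $m$ in Theorem 5,*
$$c\,\ell^{-3}L^2\rho\;\le\;\inf_{\text{methods}}\ \sup_{f\in\mathcal F(L,\Lambda)}\big(\mathbb E\,\mathcal E(\hat V)-\mathcal E_n\big)\;\le\;CL^2\rho,$$
*and Algorithm 1 attains the upper bound.*

Comparison with (2) shows what gradients buy. The case $\Lambda=\infty$ also puts the warning of Glaws et al. (2020) in context. For general Lipschitz functions in this range of $n$, the worst-case excess error of every method is at least $cL^2/\ell^3$.

## 5 Examples

### 5.1 A symmetric ridge function

Let $f(x)=|a^\top x|$ with $|a|=1$. Symmetry gives $C_{\rm IR}=0$ and $b=0$, while $H=\sqrt{2/\pi}\,aa^\top$ and $C_{\rm AS}=aa^\top$. Along $a$, Theorem 1 reads $2/\pi\le1\le4/\pi$. Hence $\kappa$ cannot be reduced by more than the factor $4/\pi$.

### 5.2 Two norms

The functions $|x|$ and $\max_j|x_j|$ both have $b=0$ and $C_{\rm AS}=I/m$. By symmetry and homogeneity, each has $H=(\mathbb Ey/m)I$.

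For the Euclidean norm, $(\mathbb Ey)^2\ge m-1$, so the left inequality of Theorem 1 is asymptotically an equality. For the maximum norm, $\mathbb Ey\le\sqrt{2\log(2m)}$, so the right inequality is tight up to a logarithmic factor. The proof of Theorem 5 hides a function resembling the second behind one resembling the first.

### 5.3 Convex quadratics

The quadratic test functions of Glaws et al. (2020) are convex, so Theorem 3 applies. If $C_{\rm AVE}w=0$ and $|w|=1$, then $\operatorname{Var}[w^\top x\mid y]=1$. The law of total variance then forces $w^\top\mu(y)=0$. Hence $w^\top C_tw=0$ for all $t$, and $f$ is constant along $w$. This accounts for the complete recovery that they observed with SAVE.

## 6 Summary and conclusion

For Gaussian inputs, a one-sided curvature bound makes inverse moments a reliable substitute for gradients. They dominate the active subspace matrix, and they give ridge approximations that compete with the best subspace without any gap assumption. The price is a squared subspace dimension, and in the range of Theorem 5 every method based on random evaluations pays it, up to logarithms. The exact logarithmic factors, the optimal rate for small $n$, and the case of uniform inputs remain open.

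## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, X., Freilich, A., Servedio, R. A., and Sun, T. (2017). Sample-based high-dimensional convexity testing. *APPROX/RANDOM*.

Constantine, P. G. (2015). *Active Subspaces*. SIAM.

Constantine, P. G., Eftekhari, A., Hokanson, J., and Ward, R. (2017). A near-stationary subspace for ridge approximation. *Comput. Methods Appl. Mech. Engrg.*, 326, 402–421.

Cook, R. D. and Weisberg, S. (1991). Sliced inverse regression for dimension reduction: comment. *J. Amer. Statist. Assoc.*, 86, 328–332.

Courtade, T. A. and Fathi, M. (2020). Stability of the Bakry–Émery theorem on $\mathbb R^n$. *J. Funct. Anal.* arXiv:1807.09845.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

De, A., Nadimpalli, S., and Servedio, R. A. (2022). Convex influences. *ITCS*. arXiv:2109.03107.

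Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2024). Agnostically learning multi-index models with queries. *FOCS*.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28.

Fornasier, M., Schnass, K., and Vybiral, J. (2012). Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 12, 229–262.

Glaws, A., Constantine, P. G., and Cook, R. D. (2020). Inverse regression for ridge recovery. *Stat. Comput.*, 30. arXiv:1702.02227.

Lanteri, A., Maggioni, M., and Vigogna, S. (2022). Conditional regression for single-index models. *Bernoulli*, 28. arXiv:2002.10008.

Lee, Y. T., Sidford, A., and Vempala, S. (2018). Efficient convex optimization with membership oracles. *COLT*.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86, 316–327.

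Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.*, 87, 1025–1039.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.*, 17, 1009–1052.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.*, 49. arXiv:1701.06009.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.

Pinkus, A. (2015). *Ridge Functions*. Cambridge University Press.

Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. *FOCS*.

Yuan, G., Xu, M., Kpotufe, S., and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

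Zahm, O., Constantine, P. G., Prie, C., and Marzouk, Y. M. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.*, 42.

## Supplemental material: proofs

### S1 Preliminaries

We use three standard facts (Boucheron et al., 2013).

- **Poincaré inequality.** For standard Gaussian $x$, $\operatorname{Var}[g(x)]\le\mathbb E|\nabla g(x)|^2$.
- **Gaussian concentration.** If $g$ is $L$-Lipschitz, then $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2L^2/2}$ for all real $t$. Hence $\mathbb P(g-\mathbb Eg>t)\le e^{-t^2/2L^2}$ for $t>0$.
- **Bernstein's inequality.** Suppose $\mathbb E|Z|^p\le\frac{p!}{2}\nu a^{p-2}$ for all integers $p\ge2$. Then the mean of $N$ independent copies of $Z$ differs from $\mathbb EZ$ by more than $\sqrt{2\nu t/N}+at/N$ with probability at most $2e^{-t}$.

**Lemma 1.** *Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ square integrable. Let $V\subseteq V'$ and $U=V'\cap V^\perp$. For any orthonormal vectors $u_1,\dots,u_j\in U$,*
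$$\tfrac12\sum_{i=1}^j(u_i^\top Hu_i)^2\;\le\;\mathcal E(V)-\mathcal E(V')\;\le\;\operatorname{tr}(P_UC_{\rm AS}).$$

*Proof.* Let $g=\mathbb E[f\mid P_{V'}x]$. The middle quantity equals $\mathbb E(g-\mathbb E[g\mid P_Vx])^2$. By the Poincaré inequality on $U$ and Jensen's inequality, it is at most $\mathbb E|P_U\nabla g|^2\le\mathbb E|P_U\nabla f|^2$.

The functions $((u_i^\top x)^2-1)/\sqrt2$ are orthonormal. They depend only on $P_{V'}x$ and are orthogonal to all functions of $P_Vx$. Their inner products with $f$ are $u_i^\top Hu_i/\sqrt2$, so Bessel's inequality gives the lower bound. ∎

To obtain (1), take $V'=V+V^*$ with $\dim V^*=n$, and use $\mathcal E(V')\le\mathcal E(V^*)$.

### S2 Proof of Theorem 1

Let $W_t$ be a standard Brownian motion in $\mathbb R^m$. For $t<1$, set
$$f_t(z)=\mathbb Ef(z+\sqrt{1-t}\,x),\qquad H_t=\nabla^2f_t(W_t).$$
Gaussian integration by parts gives $\nabla f_0(0)=b$ and $\mathbb EH_t=\nabla^2f_0(0)=H$.

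The process $\nabla f_t(W_t)$ is a bounded martingale with limit $\nabla f(W_1)$ and differential $H_t\,dW_t$. By the Itô isometry,
$$C_{\rm AS}-bb^\top=\int_0^1\mathbb E[H_t^2]\,dt.$$
Since $\mathbb E[H_t^2]\succeq H^2$, the left inequality follows.

For a unit vector $v$, integration by parts gives
$$v^\top\nabla^2f_t(z)v=(1-t)^{-1/2}\,\mathbb E\big[(v^\top x)\,v^\top\nabla f(z+\sqrt{1-t}\,x)\big].$$
Therefore $\|H_t\|\le a_t:=L\sqrt{2/(\pi(1-t))}$. Averaging preserves the curvature bound, so also $H_t\succeq-\Lambda I$. Each eigenvalue $\nu$ of $H_t$ thus satisfies $\nu^2\le a_t|\nu|\le a_t(\nu+2\Lambda)$, which means that
$$H_t^2\preceq a_t(H_t+2\Lambda I).$$
Take expectations and use $\int_0^1a_t\,dt=\kappa L$. ∎

### S3 Proof of Theorem 2

Fix a unit vector $w\perp V$, and define
$$\tilde y=\mathbb E[\bar y\mid h(y)],\qquad\mu_w=\mathbb E[w^\top x\mid h(y)],\qquad D=1-\operatorname{Var}[w^\top x\mid h(y)].$$
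Then $\mathbb ED^2\le w^\top C_{\rm SAVE}w\le\lambda$. The law of total variance gives $\mathbb E\mu_w^2=\mathbb ED\le\sqrt\lambda$. Also $\mathbb E\mu_w^4\le3$, $\mathbb E\tilde y^2\le L^2$ and $\varepsilon_h\le L$.

Replace $\bar y$ by $\tilde y$ in $w^\top b=\mathbb E[\bar y\,w^\top x]$ and in $w^\top Hw=\mathbb E[\bar y((w^\top x)^2-1)]$. The Cauchy–Schwarz inequality gives
$$(w^\top b)^2\le2L^2\sqrt\lambda+2L\varepsilon_h,\qquad w^\top Hw\le\mathbb E[\tilde y\mu_w^2]+L\sqrt\lambda+\sqrt2\,\varepsilon_h.$$

Let $T=L\sqrt{2\log(1/\lambda)}$. Jensen's inequality and Gaussian concentration give
$$\mathbb E(\tilde y-T)_+^2\le\mathbb E(\bar y-T)_+^2\le2L^2\lambda.$$
Hence $\mathbb E[\tilde y\mu_w^2]\le T\sqrt\lambda+L\sqrt{6\lambda}$. Theorem 1 now yields $w^\top C_{\rm AS}w\le\theta$, and (1) yields the second claim. ∎

### S4 Proof of Theorem 3

The function $g=(f-t)_+$ is convex and nonnegative, and $\nabla g=\mathbf 1_{f>t}\nabla f$ almost everywhere. Fix a unit vector $w$ and write $g_\pm=g(x\pm aw)$. Since $g_++g_-\ge2g\ge0$,
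$$\Big(\frac{g_+-g_-}{2a}\Big)^2\le\frac{g_+^2+g_-^2-2g^2}{2a^2}.$$
The right side has expectation $a^{-2}\mathbb E[g^2(e^{-a^2/2}\cosh(a\,w^\top x)-1)]$. Because $\mathbb Eg^4<\infty$, this tends to $w^\top C_tw$ as $a\to0$, by dominated convergence. Fatou's lemma gives the matrix inequality.

Lemma 1 with $V'=\mathbb R^m$ then gives $\mathcal E^g(V)\le\operatorname{tr}[(I-P_V)C_t]$. The error bound follows because $f=t+g-(t-f)_+$ and $f\mapsto\mathcal E^f(V)^{1/2}$ is a seminorm. ∎

### S5 Proof of Theorem 4

**The deterministic bound.** We may assume $\Lambda<\infty$. Fix $V$ of dimension $n$, and let $V'=V+\hat V$ and $t=\hat\lambda_k-\delta$.

The subspace $U=V'\cap\hat V^\perp$ has dimension at most $n$, and $|P_Ub|\le|\hat b-b|$. Its unit vectors satisfy $w^\top Hw\le t+2\delta$. Moreover $t+2\delta+2\Lambda\ge0$, because $H\succeq-\Lambda I$. By Lemma 1 and Theorem 1,
$$\mathcal E(\hat V)\le\mathcal E(V')+\kappa Lnt+2\kappa Ln(\Lambda+\delta)+|\hat b-b|^2.\tag{3}$$

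The span of the first $k-1$ eigenvectors of $\hat H$ meets $V^\perp$ in a subspace of dimension at least $k-n-1$. Unit vectors in that subspace satisfy $u^\top Hu\ge t$. The lower bound of Lemma 1 gives
$$\mathcal E(V')\le\mathcal E(V)-\tfrac12(k-n-1)t_+^2.$$
Insert this in (3) and maximize over $t$. Since $\kappa^2/2=4/\pi$, this gives the first entry of the minimum.

The same argument, applied to the first $k$ eigenvectors and the pair $V\subseteq\mathbb R^m$, gives $\frac12(k-n)t_+^2\le\mathcal E(V)$. Together with (3) and $\mathcal E(V')\le\mathcal E(V)$, this gives the second entry. Finally, let $\mathcal E(V)$ decrease to $\mathcal E_n$.

**The sampling errors.** Let $\bar y_i=y_i-\mathbb Ey$. Centering by $\hat y$ instead of $\mathbb Ey$ changes $\hat H$ by $(\hat y-\mathbb Ey)N^{-1}\sum_ix_ix_i^\top$. For $N\ge m$, this matrix has expected norm at most $CL/\sqrt N$. It remains to compare $N^{-1}\sum_i\bar y_ix_ix_i^\top$ with its mean $H$.

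Let $T=L\sqrt{8\log(eN)}$. By Hölder's inequality, the terms with $|\bar y_i|>T$ contribute at most
$$2\,\mathbb E\big[|\bar y|\,\mathbf 1_{|\bar y|>T}|x|^2\big]\le CLm\,e^{-T^2/8L^2}\le CLm/N.$$

For a unit vector $v$, the variable $Z=\bar y\,\mathbf 1_{|\bar y|\le T}(v^\top x)^2$ satisfies $\mathbb E|Z|^p\le C^pp!\,L^2T^{p-2}$ for $p\ge2$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^m$ points. Bernstein's inequality and a union bound give
$$\mathbb E\delta\le C\big(L\sqrt{m/N}+Tm/N\big)\le CL\sqrt{m/N}.$$

For the vector $\hat b$,
$$\mathbb E|\hat b-b|^2\le\frac2N\mathbb E[\bar y^2|x|^2]+2\,\mathbb E\Big[(\hat y-\mathbb Ey)^2\Big|\frac1N\sum_ix_i\Big|^2\Big]\le\frac{CL^2m}{N}.\qquad∎$$

### S6 Proof of Theorem 5

Set
$$d=\lfloor n/2\rfloor\ge n/3,\qquad \tau^2=240\,\ell,\qquad\beta=\tau/\sqrt d,\qquad\eta=(mN)^{-5}.$$
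The constant $C_0$ is chosen last. In particular, $m$ is as large as needed and $d\ge25\tau^4$.

#### S6.1 Gumbel maxima

A standard Gumbel variable has distribution function $\exp(-e^{-t})$. A *Gumbel array* on a finite set $\Omega$ is a family $\xi=(\xi_a)_{a\in\Omega}$ of independent standard Gumbel variables. For probability vectors $p,p'$ on $\Omega$, define
$$M(p,\xi)=\max_a\big(\log p(a)+\xi_a\big),\qquad\alpha(p,p')=\sum_a\sqrt{p(a)p'(a)}.$$
The variables $e^{-\xi_a}/p(a)$ are independent exponentials with rates $p(a)$. This gives the classical facts that $M(p,\xi)$ is standard Gumbel and that the maximizing index has law $p$.

**Lemma 2.** *Let $p_0,\dots,p_N$ be probability vectors on $\Omega$. Partition $\Omega$ into sets $S_0,\dots,S_N$, placing $a$ in $S_i$ when $i$ is the first index that maximizes $p_i(a)$. Let $\xi^0,\dots,\xi^N$ be independent Gumbel arrays, and define $\xi_a=\xi^i_a$ for $a\in S_i$. Then $\xi$ is a Gumbel array, and for each $i$ and each probability vector $p$,*
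$$\mathbb P\big(M(p,\xi)\ne M(p,\xi^i)\big)\le2p(S_i^c),\qquad p_i(S_i^c)\le\sum_{j\ne i}\alpha(p_i,p_j).$$

*Proof.* The entries of $\xi$ are distinct members of an independent family. The two maxima agree when both maximizers lie in $S_i$, and each maximizer has law $p$. For $a\in S_j$ we have $p_i(a)\le\sqrt{p_i(a)p_j(a)}$. ∎

For $u\in\mathbb R^d$, define a function $s$ and a probability vector $\pi_u$ on $\{\pm1\}^d$ by
$$s(u)=\sum_{j=1}^d\log\cosh(\beta u_j),\qquad\pi_u(z)=2^{-d}\exp\big(\beta z^\top u-s(u)\big).$$
The function $s$ is $\tau$-Lipschitz. Since $\tanh^2t\le2\log\cosh t$,
$$0\preceq\nabla^2s\preceq\beta^2I,\qquad|\nabla s|^2\le2\beta^2s.\tag{4}$$

For standard Gaussian $u$, let $\bar s=\mathbb Es(u)$. The $j$th summand of $s$ lies between $0$ and $\beta^2u_j^2/2$, so $\bar s\le\tau^2/2$. Bernstein's inequality and $d\ge C_0\ell^3/3$ give
$$\mathbb P(|s(u)-\bar s|>1)\le2e^{-cd/\tau^4}\le\eta.\tag{5}$$

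**Lemma 3.** *Let $u,u'\in\mathbb R^d$ be jointly Gaussian and centered, with all coordinate variances at most one. Suppose $\operatorname{Cov}[u-u']\preceq2I$ and $\operatorname{tr}\operatorname{Cov}[u-u']\ge d$. Then $\mathbb E\,\alpha(\pi_u,\pi_{u'})\le\eta$.*

*Proof.* A direct calculation gives
$$\alpha(\pi_u,\pi_{u'})=\exp\Big(s\big(\tfrac{u+u'}2\big)-\tfrac{s(u)+s(u')}2\Big).$$
Except with probability $4de^{-1/(2\beta^2)}$, both points lie in the cube $[-1/\beta,1/\beta]^d$. On this cube $\nabla^2s\succeq0.4\beta^2I$, so $\alpha\le\exp(-\beta^2|u-u'|^2/20)$. If $\nu_j$ are the eigenvalues of $\operatorname{Cov}[u-u']$, the last expression has mean
$$\prod_j(1+\beta^2\nu_j/10)^{-1/2}\le e^{-\tau^2/40}=(mN)^{-6}.$$
For large $C_0$, the two contributions sum to at most $\eta$. ∎

#### S6.2 The random functions

Fix $\epsilon\in[m^{-2},1]$. Let $v$ denote the first $d$ coordinates of $x$. Let $A$ be an $m\times d$ matrix with orthonormal columns whose first $d$ rows are zero, and put $u=A^\top x$.

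Let $\Omega$ be the disjoint union of two copies of $\{\pm1\}^d$, and let $\xi=(\xi',\xi'')$ be a Gumbel array on $\Omega$. Define
$$F(x)=s(v)+\max\big\{M(\pi_v,\xi'),\ M(\pi_u,\xi'')+s(u)-\bar s+\log\epsilon\big\}.\tag{6}$$
Both $M(\pi_v,\xi')+s(v)$ and $M(\pi_u,\xi'')+s(u)$ are maxima of affine functions with slopes of norm $\tau$. Hence $F$ is convex and $\sqrt2\,\tau$-Lipschitz. It depends on at most $2d\le n$ directions.

Let $\psi(t)=\log(1+\epsilon e^t)$. Let $p_x$ be the probability vector on $\Omega$ that is proportional to $(\pi_v,\ \epsilon e^{s(u)-\bar s}\pi_u)$. Then
$$F(x)=s(v)+\psi(s(u)-\bar s)+M(p_x,\xi).\tag{7}$$
At a single point, the law of $F(x)$ therefore depends on $A$ only through the middle term. The next lemma shows that this term is very flat where it matters.

**Lemma 4.** *Let $K=5\epsilon\tau^2/\sqrt d$ and $\Gamma=11\epsilon\tau^4/d$. There is a convex $K$-Lipschitz function $q$ on $\mathbb R^d$ such that $q(u)-\Gamma|u|^2/2$ is concave, and $q(u)=\psi(s(u)-\bar s)$ whenever $s(u)\le\bar s+1$.*

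*Proof.* Let $\psi_1$ equal $\psi$ on $(-\infty,1]$ and follow its tangent line beyond $1$. Then $0\le\psi_1'\le e\epsilon$ and $0\le\psi_1''\le e\epsilon\mathbf 1_{t\le1}$. The function $q_0=\psi_1(s-\bar s)$ is convex, nonnegative and continuously differentiable.

On the set $\{s\le\bar s+1\}$, (4) gives $|\nabla s|^2\le3\tau^4/d$. Thus $|\nabla q_0|\le K$ on that set, and $\nabla^2q_0\preceq\Gamma I$ on all of $\mathbb R^d$ in the weak sense. Define
$$q(u)=\inf_z\{q_0(u-z)+K|z|\}.$$
This function is convex and $K$-Lipschitz, and it equals $q_0$ wherever $|\nabla q_0|\le K$. Finally, $q(u)-\Gamma|u|^2/2$ is an infimum of concave functions of $u$. ∎

Now let $A$ be random, with $A$, $\xi$ and the design $x_1,\dots,x_N$ independent. We consider functions $f=F+r$, where $r$ is determined by $A$ and
$$\operatorname{Lip}(r)^2\le10^{-4}\epsilon.\tag{8}$$
Such an $f$ is $3\tau$-Lipschitz, and $\mathcal E^f_n\le\operatorname{Var}[r]\le\operatorname{Lip}(r)^2$.

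Define the *ideal data* to be the pairs $(x_i,\tilde y_i)$ with
$$\tilde y_i=s(v_i)+q(A^\top x_i)+r(x_i)+\zeta_i,\tag{9}$$
where the $\zeta_i$ are independent standard Gumbel variables, independent of $A$ and the design. Let $\tilde V$ be the method's output on the ideal data. Let $P$ be the projector onto the sum of $\tilde V$ and the first $d$ coordinate axes. We say that the method *misses* $A$ if
$$\operatorname{tr}(A^\top PA)\le d/2.$$

**Lemma 5.** *Suppose (8) holds and the method misses $A$ with probability at least $1/2$. Then its output $\hat V$ on the exact data $(x_i,f(x_i))$ satisfies $\mathbb E\,\mathcal E^f(\hat V)\ge2\cdot10^{-4}\epsilon$, where the expectation includes the choice of $f$.*

*Proof. Step 1: coupling the exact and ideal data.* Condition on $A$ and the design, and construct $\xi$ as in Lemma 2. Take $p_i=p_{x_i}$ for $i\ge1$, and let $p_0$ be the average of $p_x$ over a standard Gaussian $x$. The conditional law of $\xi$ is always that of a Gumbel array, so $\xi$ is independent of $A$ and the design, as required.

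Set $\zeta_i=M(p_i,\xi^i)$ for $i\ge1$. These variables have the law required in (9). Let $F^0$ be the function (6) built from $\xi^0$ in place of $\xi$. The array $\xi^0$ is independent of $(A,\tilde V)$.

Entrywise we have $p_x\le(\pi_v,\pi_u)$. By symmetry, the Gaussian average of $\pi_u$ is the uniform vector $\pi_0$, so $p_0\le(\pi_0,\pi_0)$. Lemma 3 with $u'=0$ gives $\mathbb E\alpha(p_i,p_0)\le2\eta$ for $i\ge1$. By Jensen's inequality, $\mathbb E\alpha(p_i,p_j)\le2\eta$ for all $i\ne j$.

By (7), we have $f(x_i)=\tilde y_i$ whenever $M(p_i,\xi)=\zeta_i$ and $s(A^\top x_i)\le\bar s+1$. Run the method on both data sets with the same internal randomness. Lemma 2 and (5) give
$$\mathbb P(\hat V\ne\tilde V)\le5N^2\eta.\tag{10}$$
If $x$ is a standard Gaussian vector independent of everything so far, Lemma 2 also gives
$$\mathbb P\big(F(x)\ne F^0(x)\big)\le2\,\mathbb E\,p_0(S_0^c)\le4N\eta.\tag{11}$$

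*Step 2: the error of $\tilde V$.* Let $x$ and $g$ be fresh independent standard Gaussian vectors, and put $x'=Px+(I-P)g$. Given all the earlier variables, $x'$ is also standard Gaussian, so (11) applies to it. Moreover,
$$\mathbb E\,\mathcal E^F(\tilde V)\ge\mathbb E\,\mathcal E^F(\operatorname{range}P)=\tfrac12\mathbb E\big(F(x)-F(x')\big)^2.\tag{12}$$

The points $x$ and $x'$ have the same first $d$ coordinates $v$. Put $u=A^\top x$ and $u'=A^\top x'$. Given $(A,P)$, the difference $u-u'$ has covariance $2A^\top(I-P)A$. Lemma 3 therefore applies whenever the method misses $A$.

Let $G_0$ be the value at $v$ of the first Gumbel maximum in $F^0$. Let $G_1$ and $G_2$ be the values at $u$ and $u'$ of the second. Condition on $(A,P,x,x')$, which is independent of $\xi^0$. By Lemma 2 applied to the two vectors $\pi_u$ and $\pi_{u'}$, the triple $(G_0,G_1,G_2)$ is within total variation distance $4\alpha(\pi_u,\pi_{u'})$ of three independent Gumbel variables. For independent variables, the event
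$$G_0\le0,\qquad G_1\ge3-\log\epsilon,\qquad G_2\le0$$
has probability $e^{-2}(1-\exp(-e^{-3}\epsilon))\ge\epsilon/300$.

Suppose this event occurs and both $s(u)$ and $s(u')$ lie within $1$ of $\bar s$. Then $F^0(x)\ge s(v)+2$ and $F^0(x')\le s(v)+1$. Combining the hypothesis of the lemma with (5), Lemma 3 and (11), we obtain
$$\mathbb P\big(F(x)-F(x')\ge1\big)\ge\epsilon/600-14N\eta.$$
Since $\epsilon\ge m^{-2}$ and $m$ is large, (12) gives $\mathbb E\,\mathcal E^F(\tilde V)\ge8\cdot10^{-4}\epsilon$.

*Step 3: conclusion.* For every $V$ we have
$$\tfrac12\mathcal E^F(V)-\operatorname{Var}[r]\le\mathcal E^f(V)\le9\tau^2.$$
By (8) and (10),
$$\mathbb E\,\mathcal E^f(\hat V)\ge3\cdot10^{-4}\epsilon-45\tau^2N^2\eta\ge2\cdot10^{-4}\epsilon.\qquad∎$$

#### S6.3 Proof of part (a)

Let
$$\rho_*=\min\Big\{1,\max\big\{n^2/k,\ n\Lambda/L,\ n\sqrt{m/N}\big\}\Big\}\ge\rho/3,\qquad\epsilon=c_1\rho_*/\tau^4,$$
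where $c_1$ is a small absolute constant. Since $\rho_*\ge1/m$, we have $\epsilon\ge m^{-2}$ for large $C_0$. There is one case for each term that may attain the maximum.

The first two cases use the same distribution for $A$. Choose $J=\lceil4k/d\rceil\le5k/d$ disjoint blocks of $d$ coordinates, avoiding the first $d$ coordinates. Let $A_1,\dots,A_J$ be the matrices that select these blocks, and let $A$ be uniform among them. We always have $\sum_j\operatorname{tr}(A_j^\top PA_j)\le k$. If the ideal data are independent of $A$, then $\mathbb E\operatorname{tr}(A^\top PA)\le d/4$. By Markov's inequality, the method then misses $A$ with probability at least $1/2$.

**Case 1: the term $n^2/k$.** Take
$$r(x)=\sum_{j:\,A_j\ne A}q(A_j^\top x).$$
Then $f$ is convex. In (9), the sum $q(A^\top x_i)+r(x_i)$ runs over all $J$ blocks, so the ideal data are independent of $A$. Because the blocks are disjoint,
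$$\operatorname{Lip}(r)^2\le JK^2\le1125\,\epsilon^2\tau^4k/n^2.\tag{13}$$
This is at most $1125c_1\epsilon$, so (8) holds for small $c_1$.

**Case 2: the term $n\Lambda/L$.** Take $r(x)=-q(A^\top x)$. The ideal outputs are $s(v_i)+\zeta_i$, so the ideal data are again independent of $A$. We have $\operatorname{Lip}(r)^2\le K^2\le25c_1\epsilon$, so (8) holds. The function $f(x)+\Gamma|x|^2/2$ is convex, and
$$\Gamma\le33c_1\rho_*/n\le\Lambda/L.$$

**Case 3: the term $n\sqrt{m/N}$.** Take $r=0$, so that $f$ is convex. Let $A$ be uniformly distributed among the orthonormal $d$-frames in the last $m-d$ coordinates.

Let $\mathbb P$ be the joint law of $A$ and the ideal data. Let $\mathbb Q$ be the law obtained by replacing $q(A^\top x_i)$ in (9) with its Gaussian mean $\bar q$. The Kullback–Leibler divergence of a Gumbel law shifted by $t$ from the standard one is $t-1+e^{-t}$. Since $K\le1$, Gaussian concentration gives
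$$\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)=N\big(\mathbb Ee^{\bar q-q(u)}-1\big)\le NK^2\le225c_1^2\,md.$$

Under $\mathbb Q$, the projector $P$ is independent of $A$. Given $P$, the mean of $\|PA\|_F^2$ is at most $dk/(m-d)\le d/16$. A function on $SO(p)$ that is 1-Lipschitz in the Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-(p-2)t^2/24}$ (Meckes, 2019, Theorem 5.17). The event $E=\{\|PA\|_F^2>d/2\}$ therefore has $\mathbb Q(E)\le e^{-cmd}$.

Data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)+\log2$. For small $c_1$ and large $C_0$, it follows that $\mathbb P(E)\le1/2$. The method thus misses $A$ with probability at least $1/2$.

**Conclusion.** In each case, Lemma 5 and (8) give
$$\mathbb E\big[\mathcal E^f(\hat V)-\mathcal E_n^f\big]\ge10^{-4}\epsilon.$$
Since $f$ is independent of the design, some fixed realization of $f$ satisfies the same inequality.

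The argument applies to every method, including the given method preceded by multiplication of the outputs by $L/(3\tau)$. The function $Lf/(3\tau)$ belongs to $\mathcal F(L,\Lambda)$. The given method's excess error on it is at least
$$10^{-4}L^2\epsilon/(9\tau^2)\ge c\,\ell^{-3}L^2\rho.\qquad∎$$

#### S6.4 Proof of part (b)

Use the construction of Case 1 with $\epsilon=1$. By (13), condition (8) holds when $k\le c\,n^2/\ell^2$, and every realization has $\mathcal E_n^f\le C\ell^2k/n^2$. Lemma 5 gives $\mathbb E\,\mathcal E^f(\hat V)\ge2\cdot10^{-4}$.

We bound the variance of $f$ over the input using (7). By (4) and the Poincaré inequality, $\operatorname{Var}[s(u)]\le\tau^4/d\le1$. The function $\psi$ is 1-Lipschitz, $\operatorname{Var}[r]\le1$, and a standard Gumbel variable has second moment below $2$. The mean of $\operatorname{Var}[y]$ over the choice of $f$ is therefore at most $4(1+1+1+2)=20$.

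Consequently some fixed realization satisfies
$$\mathbb E\,\mathcal E(\hat V)\ge5\cdot10^{-6}\operatorname{Var}[y]+10^{-4}.$$
For this realization, $\operatorname{Var}[y]\ge\mathbb E\,\mathcal E(\hat V)\ge10^{-4}$. Hence $\mathcal E_n\le C\ell^2(k/n^2)\operatorname{Var}[y]$. ∎

### S7 Proof of Corollary 1

The lower bound is Theorem 5(a). If $\rho=1$, the upper bound follows from $\mathcal E(\hat V)\le L^2$. If $\rho<1$, then $k>n^2\ge2(n+1)$ and $N>mn^2\ge m\log(eN)$. Theorem 4 then bounds the excess error by $CL^2\rho$. ∎
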